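# The optimal Gaussian constant for the lower tail of the travel cost in random potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the travel cost of the simple random walk on $\mathbb Z^d$ in i.i.d. nonnegative, nonconstant potentials with mean at most $K$. Kubota proved a Gaussian bound for its lower tail, assuming a second moment and, for $d=2$, strictly positive support. We ask how large the constant in this bound can be. We attach an explicit number $\sigma^2$ to the law of the potential, and prove a lower bound on deviation probabilities which shows that the constant is at most $C/\sigma^2$ for every $d\ge2$. For $d=2,3$ we show that $c/\sigma^2$ is attained, with prefactor $2$ and without either of Kubota's assumptions. Here $c$ and $C$ depend only on $d$ and $K$. Large values of the potential enter $\sigma^2$ through a truncated weak moment of order $(d+3)/(d+1)$.

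## 1. Introduction

### 1.1. The model

Let $d\ge2$, and let $\omega=(\omega(y))_{y\in\mathbb Z^d}$ be i.i.d. nonnegative random variables under $\mathbb P$. Write $E^y$ for the expectation of the simple random walk $(S_k)$ started at $y$, and $H(x)$ for its hitting time of $x$. The travel cost is
$$a(y,x)=-\log e(y,x),\qquad e(y,x)=E^y\Big[\exp\Big\{-\sum_{k<H(x)}\omega(S_k)\Big\};\,H(x)<\infty\Big].$$

Suppose that $\mathbb E[\omega(0)^2]<\infty$ and, if $d=2$, that the law of $\omega(0)$ has strictly positive support. Kubota [9] proved that for some $\gamma>0$, all large $x$ and all $t\ge0$,
$$\mathbb P\big(a(0,x)-\mathbb E[a(0,x)]\le -t\|x\|_1^{1/2}\big)\le e^{-\gamma t^2}.\tag{1.1}$$
He asked whether the positivity assumption can be removed. We answer this question in the course of finding the order of the best $\gamma$.

### 1.2. Main results

Our only assumption is the following.

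**(A)** $\omega(0)$ is not almost surely constant, and $\mathbb E[\omega(0)]\le K$.

Let $M$ be any median of $\omega(0)$, and set
$$p=\mathbb E[\omega(0)\wedge1],\qquad g=\begin{cases}\log(e/p),&d=2,\\ 1,&d\ge3,\end{cases}\qquad m^2=\mathbb E[\omega(0)\wedge(M+1/g)].$$
With the conjugate exponents $r=\frac{d+3}{d+1}$ and $r'=\frac{d+3}2$, define
$$N_+=\sup_{0<s\le1/g}s\,\mathbb P(\omega(0)\ge M+s)^{1/r},\qquad N_-=\sup_{s>0}\frac{s}{|\log\mathbb P(\omega(0)\le M-s)|^{1/r'}},$$
and
$$N=N_+\vee N_-,\qquad \sigma^2=N^{r'}/m^2\in(0,\infty).$$

**Theorem 1.1.** *Let $d\ge2$ and assume (A). There are $C=C(d,K)$ and $\varepsilon>0$, the latter depending on the law, such that for all large $x$ and $t=\varepsilon\|x\|_1^{1/2}$,*
$$\mathbb P\big(a(0,x)-\mathbb E[a(0,x)]\le-t\|x\|_1^{1/2}\big)\ge e^{-Ct^2/\sigma^2}.$$

**Theorem 1.2.** *Let $d\in\{2,3\}$ and assume (A). There is $c=c(d,K)>0$ such that for all large $x$ and all $t\ge0$,*
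$$\mathbb P\big(a(0,x)-\mathbb E[a(0,x)]\le-t\|x\|_1^{1/2}\big)\le 2e^{-ct^2/\sigma^2}.$$
*If $\mathbb E[\omega(0)^2]<\infty$, the factor $2$ can be omitted.*

In both theorems, how large $x$ must be depends on the law. Let $\gamma_*$ be the supremum of those $\gamma$ for which (1.1), with a prefactor $2$, holds for all large $x$ and all $t$. Under (A), we obtain
$$c\,\sigma^{-2}\le\gamma_*\le C\sigma^{-2}\qquad(d=2,3).$$
The last sentence of Theorem 1.2 answers Kubota's question.

The table gives the order of $1/\gamma_*$ as $p\downarrow0$ or $\beta\downarrow0$, computed from the definition of $\sigma^2$. The variable $V\ge0$ is fixed and nonconstant.

| $\omega(0)$ | $d=2$ | $d=3$ |
|---|---|---|
| Bernoulli$(p)$ | $p^{1/2}(\log\frac1p)^{-3/2}$ | $p$ |
| $\beta V$, with $\mathbb P(V>s)=O(s^{-r})$ | $\beta^{3/2}$ | $\beta^2$ |
| $\beta V$, with $\mathbb P(V>s)\asymp s^{-\kappa}$, $1<\kappa<r$ | $\beta^{3\kappa/2-1}(\log\frac1\beta)^{(3\kappa-5)/2}$ | $\beta^{2\kappa-1}$ |
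| $1+\beta V$, with $\mathbb P(V>s)=O(s^{-r})$ | $\beta^{5/2}$ | $\beta^3$ |

Thus the order of $\gamma_*$ does not change when $V$ loses its second moment. The transition occurs at tail index $5/3$ for $d=2$, and $3/2$ for $d=3$.

Optimality here refers to a bound valid for all $t$ at once; we do not claim that it is sharp at each $t$. We also do not prove a counterpart of Theorem 1.2 for $d\ge4$.

### 1.3. Earlier literature

Zerner [13] proved a linear variance bound, with an extra positivity assumption in the plane. For potentials bounded away from zero and infinity, Gaussian concentration is due to Ioffe and Velenik [7] and Sodin [12]. Sodin also obtained a sublinear variance bound for potentials taking two positive values with equal probability. Kubota's proof of (1.1) adapts the entropy argument of Damron and Kubota [5] for first passage percolation. These works do not determine the best constant.

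For weak potentials, the Lyapunov exponent was studied by Kosygina, Mountford and Zerner [8] and, without integrability and for $d\ge3$, by Mountford and Mourrat [11]. The truncated mean $m^2$ is modelled on the effective potential of [11]. Ben-Ari [2] found large deviation rates up to constants for the opposite tail in directed polymers. A formula valid up to constants across laws was recently obtained for the shape function of last passage percolation in [1].

We borrow several tools: the entropy scheme of [5, 9], the rank-one perturbation and range estimate of [13], and the use of the occupation measure as a gradient from [12]. We also use the test function of Donsker and Varadhan [6], and disjoint detours as in Cox and Durrett [4]. The main new step is a self-improving estimate for the $\ell^2$-norm of the occupation measure under a tilted law of the potential.

### 1.4. Organization of the paper

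Section 2 contains deterministic estimates for the occupation measure. Section 3 controls the effect of changing one potential. Theorem 1.1 is proved in Section 4, by lowering the mean potential by $\delta$ in a tube of width of order $\delta^{-1/2}$. Theorem 1.2 is proved in Section 5.

We write $a=a(0,x)$ and $n=\|x\|_1$. Constants $c,C,A_i$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may also depend on the law. We set $B(y,R)=y+[-R,R]^d\cap\mathbb Z^d$, with inner boundary $\partial B(y,R)$, and
$$\Delta f(y)=\frac1{2d}\sum_{z\sim y}(f(z)-f(y)),\qquad \mathcal E(f)=\frac1{2d}\sum_{\text{edges }yz}(f(y)-f(z))^2 .$$
The form $\mathcal E_B$ uses only the edges in $B$. We use the standard discrete Poincaré and Sobolev inequalities, and the planar resistance bound
$$(f(z)-f(z'))^2\lesssim\log(2+R)\,\mathcal E_B(f),\qquad z,z'\in B=B(y,R)\subset\mathbb Z^2.\tag{1.2}$$

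## 2. The occupation measure

In this section the potential is deterministic. Put $W=e^\omega-1$. Run the walk in continuous time with jump rate one, and kill it at rate $W$. It survives a visit to $y$ with probability $e^{-\omega(y)}$, so $u(y):=e(y,x)$ is the probability of reaching $x$ alive. In particular, $a$ is nondecreasing and concave in $W$.

Let $G$ be the Green function of this walk, killed also at $x$, and put $v=G(0,\cdot)$. Comparison with $W=0$ gives $G(y,y)\lesssim1$ for $d\ge3$, and $G(y,y)\lesssim\log(2+\|y-x\|_1)$ for $d=2$.

Let $Q$ be the law of the walk from $0$ conditioned to reach $x$ alive, and stopped there. Let $q(y)$ be its probability of visiting $y$. Its expected time at $y$ is
$$\mu(y)=v(y)u(y)/u(0)=q(y)G(y,y).$$
We assume $\sum\mu<\infty$. Section 3 shows that this holds almost surely.

### 2.1. Comparison with constant potentials

Set
$$\Theta(h)=\frac1d\sum_i(\cosh h_i-1),\qquad \alpha_\theta=\max\{h\cdot x:\Theta(h)\le\theta\}.$$
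All parameters $\theta,\delta$ in this section are $\lesssim1$. For $\theta>0$, the maximizer satisfies $|h|\asymp\sqrt\theta$ and $\nabla\Theta(h)=x/t_\theta$, where $t_\theta=\partial_\theta\alpha_\theta\asymp n/\sqrt\theta$. Hence
$$\alpha_{\theta+\delta}-\alpha_\theta\asymp\delta n/\sqrt{\theta+\delta}.\tag{2.1}$$

**Lemma 2.1.** *Fix $\theta\ge0$ and $\delta>0$. For large $x$, there is a set $\mathcal T$ of at most $Cn\delta^{-(d-1)/2}$ sites such that $a\le\alpha_{\theta+\delta}+C\delta^{-1/2}$ when $W=\theta$ on $\mathcal T$ and $W=\infty$ elsewhere.*

*Proof.* Let $\mathcal T$ be the $\ell^\infty$-neighbourhood of radius $L$ of the segment $[0,x]$. Take the maximizer $h$ for $\theta+\delta$, and put $t=t_{\theta+\delta}$. The walk $\xi$ with jump rates $e^{h\cdot(z-y)}/(2d)$ has drift $x/t$. Up to time $t$, its density with respect to the original walk is $\exp\{h\cdot\xi_t-(\theta+\delta)t\}$.

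For large $L$, it satisfies $\|\xi_s-sx/t\|_\infty\le L$ for all $s\le t$ with probability at least $ce^{-Ct/L^2}$. This follows from the invariance principle on time intervals of length $L^2$, uniformly in bounded $h$. Going from $\xi_t$ to $x$ costs at most $CL$. Thus
$$a\le h\cdot x-\delta t+Ct/L^2+CL.$$
Take $L$ to be a large multiple of $\delta^{-1/2}$. ∎

With a sufficiently large constant $C$, define the excess
$$\Xi_\theta=a-\alpha_\theta+\sum(\theta-W)\mu+C\log(2+n).$$
By symmetry we may assume $x_1=\|x\|_\infty$. Put $T_k=\sum_{y:\,y_1=k}\mu(y)$.

**Lemma 2.2.** *For $\theta\ge0$ we have $\mathcal E(\sqrt\mu)\le\Xi_\theta$. For $\theta>0$ and a suitable $A_1$,*
$$\theta\sum_kT_k\mathbf 1\{T_k>A_1/\sqrt\theta\}\lesssim\Xi_\theta.$$

*Proof.* Let $\xi$ be the unkilled walk. If $F$ has bounded increments, then
$$\exp\Big\{F(\xi_t)-F(0)-\int_0^t(e^{-F}\Delta e^F)(\xi_s)\,ds\Big\}$$
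is a martingale. Stop it at $x$, change the measure to $Q$, and apply Jensen's inequality. This gives
$$a\ge F(x)-F(0)+\sum\mu\,(W-e^{-F}\Delta e^F).$$
Take $e^F=e^\zeta(\mu+\mathbf 1_{\{x\}}+\epsilon)^{1/2}$, where $\zeta(0)=0$ and $\zeta$ has increments $\lesssim1$. Let $\epsilon\downarrow0$, using dominated convergence. Since $\mu(0)\lesssim\log(2+n)$, and $\mu\lesssim1$ next to $x$, we obtain
$$a+C\log(2+n)\ge\zeta(x)+\sum W\mu+\mathcal E(\sqrt\mu)-\frac1d\sum_{\text{edges }yz}\big(\cosh(\zeta(z)-\zeta(y))-1\big)\sqrt{\mu(y)\mu(z)}.$$
Bound the geometric mean by the arithmetic mean. The choice $\zeta(y)=h\cdot y$, with $h$ the maximizer for $\theta$, proves the first assertion.

Now modify $\zeta$ so that its increment between the hyperplanes $k$ and $k+1$ vanishes whenever $T_k+T_{k+1}>A_1/\sqrt\theta$. Each such $k$ lowers $\zeta(x)$ by at most $h_1\asymp\sqrt\theta$, and improves the bound on the last term by $c\theta(T_k+T_{k+1})$. For large $A_1$, the gain is at least twice the loss. ∎

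### 2.2. The size of the occupation measure

The goal of this subsection is the following estimate.

**Proposition 2.3.** *For $d\in\{2,3\}$ and $\theta>0$,*
$$\sum\mu\,(\mu\wedge1)\lesssim\theta^{-1/2}\Big(\sum\mu\Big)^{(3-d)/2}\,\Xi_\theta^{(d-1)/2}.$$

We first need a capacity bound.

**Lemma 2.4.** *Suppose that $v\ge s>0$ and $u\ge t>0$ on a finite set $A$. There is a finitely supported $\phi:\mathbb Z^d\to[0,1]$, equal to $1$ on $A$, with*
$$\mathcal E(\phi)+\sum W\phi^2\le 2u(0)/(st).$$

*Proof.* Kill the walk also outside a box, chosen so large that the resulting Green function satisfies $G'(0,\cdot)\ge s/2$ on $A$. Let $\phi$ be the probability of reaching $A$ alive. Then $\phi=G'j$, where $j\ge0$ is supported on $A$ and $\sum j=\mathcal E(\phi)+\sum W\phi^2$. The strong Markov property gives $u(0)\ge t\phi(0)\ge\frac{st}2\sum j$. ∎

*Proof of Proposition 2.3.* Call the hyperplane $\{y_1=k\}$ light if $T_k\le A_1/\sqrt\theta$, and heavy otherwise. Let $F_k$ be the part of $\mathcal E(\sqrt\mu)$ coming from its edges. By the Cauchy–Schwarz inequality, the total variation of $\mu$ in the hyperplane is $\lesssim(T_kF_k)^{1/2}$. The $\ell^1$-Sobolev inequality in dimension $d-1$ gives
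$$\sum_{y_1=k}\mu(y)^2\lesssim\begin{cases}T_k(T_kF_k)^{1/2},&d=2,\\ T_kF_k,&d=3.\end{cases}$$
Together with Lemma 2.2, this handles the light hyperplanes. For $d=2$, the heavy ones contribute at most $\min\{\sum\mu,\,C\Xi_\theta/\theta\}$, which also suffices.

Let $d=3$, and let $\tau$ be a large constant multiple of $\sqrt\theta$. Sites with $\mu\le4\tau$ in heavy hyperplanes contribute $\lesssim\Xi_\theta/\sqrt\theta$. With $f=(\sqrt\mu-\sqrt\tau)_+$, it remains to prove
$$\sum\mu f^2\lesssim\Xi_\theta/\tau.\tag{2.2}$$

Put $s_{yz}=\log(u(z)/u(y))-h\cdot(z-y)$, with $h$ as above. Under $Q$, the jump rate from $y$ to $z$ is $u(z)/(2d\,u(y))$, and the total rate is $1+W(y)$. The sum of $s_{yz}$ along the path equals $a-\alpha_\theta$. Hence
$$\sum_y\sum_{z\sim y}\mu(y)\frac{e^{h\cdot(z-y)}}{2d}\big(s_{yz}e^{s_{yz}}-e^{s_{yz}}+1\big)=a-\alpha_\theta+\sum(\theta-W)\mu\le\Xi_\theta .$$
The bracket is $\gtrsim1\wedge s_{yz}^2$.

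For $j\in\mathbb Z$ let $\chi_j=(1-|\log u-j|)_+$, so that $\frac12\le\sum_j\chi_j^2\le1$. Since $f^2\le\mu$ and $|h|^2\lesssim\theta$,
$$\sum_j\mathcal E(f\chi_j)\lesssim\mathcal E(f)+\sum_y\sum_{z\sim y}f(y)^2\Big(1\wedge\log^2\frac{u(z)}{u(y)}\Big)\lesssim\Xi_\theta+\theta\sum f^2.$$

On the set $\{\chi_j>0,\ \mu>t\}$ we have $u\ge e^{j-1}$ and $v\ge t\,u(0)e^{-j-1}$. By Lemma 2.4 and the Sobolev inequality $\|\phi\|_6^2\lesssim\mathcal E(\phi)$, this set has $\lesssim t^{-3}$ points. Therefore the $\ell^{3/2}$-norm of $\mu$ on the support of $f\chi_j$ is $\lesssim1/\tau$. The Hölder and Sobolev inequalities now yield
$$\sum\mu f^2\lesssim\tau^{-1}\sum_j\mathcal E(f\chi_j)\lesssim\tau^{-1}\Xi_\theta+\theta\tau^{-2}\sum\mu f^2 .$$
Our choice of $\tau$ absorbs the last term, proving (2.2). ∎

### 2.3. A pointwise bound in the plane

Let $d=2$. Call $B=B(y,R)$ *absorbing* if every finitely supported $\phi$ satisfies
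$$\Big(\frac1{|B|}\sum_B\phi\Big)^2\le A_2\Big(\mathcal E(\phi)+\sum_{B\setminus\{y\}}W\phi^2\Big).$$
The constant $A_2$ is fixed in Lemma 3.1. This property depends only on the potential in $B\setminus\{y\}$.

**Lemma 2.5.** *Let $d=2$, let $R$ be a power of two, and suppose that $B(y,R)$ is absorbing. Then $G(z,z)\lesssim\log(2+R)$ on $B(y,R)$. If also $0,x\notin B(y,4R)$, then $\mu(y)\lesssim1$.*

*Proof.* The value $G(z,z)$ is the supremum of $\phi(z)^2/(\mathcal E(\phi)+\sum W\phi^2)$ over finitely supported $\phi$ vanishing at $x$. So the first assertion follows from (1.2).

There is $c_0>0$ such that, for every $L\ge1$, the unkilled walk from any point of $B(y,L)$ traces a circuit around $y$ before leaving $B(y,4L)$ with probability at least $c_0$. Set
$$A=\{z\in B(y,R):u(z)\ge c_0u(y)/2,\ v(z)\ge c_0v(y)/2\}.$$
Lemma 2.4 provides $\phi$, equal to $1$ on $A$, with
$$\epsilon:=\mathcal E(\phi)+\sum W\phi^2\lesssim1/\mu(y).$$
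We show that if $\epsilon$ is below a small constant, then $A$ contains half of $B(y,L)$ for $L=1,2,4,\dots,R$. At $L=R$, the absorbing property then forces $\epsilon\ge1/(4A_2)$. Thus $\epsilon\gtrsim1$ in all cases, as required.

By the induction hypothesis, or by $y\in A$ if $L=1$, the set $A$ contains at least one ninth of $B(y,L)$. Poincaré's inequality gives $\sum_{B(y,8L)}(1-\phi)^2\lesssim L^2\epsilon$.

Let $k(z)$ be the probability that the walk from $z$ is killed by $W\mathbf 1_{B(y,4L)}$ before leaving $B(y,8L)$. Among functions vanishing outside $B(y,8L)$, it minimizes
$$\mathcal E(k)+\sum_{B(y,4L)}W(1-k)^2.$$
Compare it with $1-\phi$ multiplied by a linear cutoff between radii $4L$ and $6L$. This gives $\mathcal E(k)\lesssim\epsilon$, and hence $\sum k^2\lesssim L^2\epsilon$. For small $\epsilon$, it follows that $k\le c_0/2$ on half of $B(y,L)$.

The function $u$ is subharmonic on $B(y,4R)$. By the maximum principle, some path from $y$ to the complement of this box has $u\ge u(y)$ throughout. Every circuit around $y$ in $B(y,4L)$ meets this path. Optional stopping gives $u(z)\ge(c_0-k(z))u(y)$ for $z\in B(y,L)$. The same argument applies to $v$, which completes the induction. ∎

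## 3. Local changes of the potential

From now on we assume (A). Put
$$w_*=e^M-1,\quad b=e^{M+1/g}-1,\quad \hat W=W\wedge b,\quad \bar\theta=\mathbb E\hat W,\quad \delta_0=N^rg^{r-1},\quad\Lambda=m/\sigma^2 .$$
The definitions give $N_-\lesssim M\lesssim m^2\lesssim p\lesssim1/g$ and $m^2\ge p/g$. They also give $s\,\mathbb P(\omega(0)\ge M+s)\le m^2$ for $s\le1/g$. Consequently,
$$\bar\theta\asymp m^2,\quad N,b\lesssim1/g,\quad \delta_0\lesssim m^2,\quad \delta_0^{(d+1)/2}=gm^2\sigma^2,\quad\Lambda\gtrsim1.\tag{3.1}$$

The variable $X=\hat W(y)-w_*$ satisfies $|X|\lesssim1/g$ and
$$\mathbb P(X\ge s)\lesssim(N/s)^r,\qquad \mathbb E\exp\{c(X_-/N)^{r'}\}\le2.\tag{3.2}$$
Since $1<r<2$, integration gives $\mathbb E|X|\lesssim N$ and $N^2+\mathbb EX^2\lesssim\delta_0/g$. It also gives
$$\log\mathbb E\,e^{t(\bar\theta-\hat W)}\lesssim(Nt)^r,\qquad t\ge0.\tag{3.3}$$
Indeed, for $Nt\le1$, bound the left side by $\mathbb E[e^{-tX}-1+tX]$ and use (3.2). For $Nt>1$, bound it by $CNt+\log\mathbb Ee^{tX_-}$ and use Young's inequality.

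For $0\le\lambda\le\Lambda$, define the tilted expectation
$$\langle F\rangle=\mathbb E[Fe^{-\lambda a}]/\mathbb E[e^{-\lambda a}].$$
In this section and in Subsection 5.1, we also allow each $W(y)$ to have been replaced by $\hat W(y)$, independently, with a probability depending on $y$. The parameters above keep their values. The proofs use only independence, the law of $\hat W$, and upper bounds on $W$. All error terms are uniform in these probabilities and in $\lambda$.

For $k\in\{1,2\}$, the sum $U_k=\sum_y\langle q(y)^k\rangle$ is finite. To see this, put $c'=-\log\mathbb E[(1+\hat W)^{-1}]$ and $\mathcal A=\{S_j:j<H(x)\}$. As in [13], Jensen's inequality gives
$$c'E_Q|\mathcal A|\le a+\log E^0\Big[\prod_{y\in\mathcal A}\frac{e^{c'}}{1+\hat W(y)};\,H(x)<\infty\Big],$$
and the last term has nonpositive mean.

### 3.1. Resampling a box

For a box $B$, write $u(0)=Z_B+Z'$, where $Z_B$ is the weight of the paths that visit $B$. If $x\notin B$, decomposition at the first and last visits gives
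$$Z_B=\sum_{z,z'\in B}A(z)G(z,z')A'(z').\tag{3.4}$$
Likewise, $v(y)=\sum_zA(z)G(z,y)$ and $u(y)=\sum_{z'}G(y,z')A'(z')$ for $y\in B$. The quantities $A,A',Z'$ do not depend on the potential in $B$. The first two are supported on $\partial B$ if $0,x\notin B$. If $x\in B$, we have instead $Z_B=\sum_zA(z)u(z)$.

Let $\pi_B=Z_B/u(0)$. Then $e^{-\lambda a}\pi_B^k=\Phi(Z_B)$, where
$$\Phi(Z)=Z^k(Z+Z')^{\lambda-k}.$$
The function $\Phi$ is nondecreasing, and $\Phi(LZ)\le L^{\lambda+k}\Phi(Z)$ for $L\ge1$. Since $\pi_B\le\sum_Bq$,
$$\sum_y\langle\pi_{B(y,R)}^k\rangle\le|B(0,R)|^2\,U_k.\tag{3.5}$$
Suppose that $F_y\ge0$ is a nondecreasing function of the potential in $B=B(y,R)$. Use $q(y)\le\pi_B$, and apply Harris' inequality to the coordinates in $B$. This gives
$$\sum_y\langle q(y)^kF_y\rangle\le|B(0,R)|^2\,\sup_y\mathbb E[F_y]\;U_k.\tag{3.6}$$

For $d=2$, let $R_0$ be the smallest power of two above $A_3/m^2$. Let $R(y)$ be the smallest power of two $R\ge R_0$ for which $B(y,R)$ is absorbing. The next lemma takes the place of strict positivity.

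**Lemma 3.1.** *Let $d=2$. For suitable $A_2,A_3$, each $R(y)$ is almost surely finite, and*
$$\sum_y\langle q(y)^kR(y);\,R(y)>R_0\rangle\le U_k/8.$$

*Proof.* Let $\ell$ be an integer comparable to a large multiple of $1/m$. Taking $A_3$ large ensures $R_0\ge\ell^2$. For $R\ge R_0$, fill at least half of $B=B(y,R)$ with disjoint squares of side $\ell$. Call such a square $S$ good if $\sum_{S\setminus\{y\}}\hat W\ge1$.

By (3.3), a square is bad with probability at most $\exp\{-c\ell^2(m^2/N)^{5/2}\}=\exp\{-c\ell^2m^2\Lambda\}$. By our choice of $\ell$, at least half of the squares are therefore good, except with probability $e^{-cm^2\Lambda R^2}$.

On a good square, $\max_S\phi^2\lesssim\ell\,\mathcal E_S(\phi)+\sum_{S\setminus\{y\}}W\phi^2$. If half of the squares are good, average this over them and apply Poincaré's inequality in $B$. Since $R\ge\ell^2$, this shows that $B$ is absorbing for a suitable $A_2$. Thus
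$$\mathbb P(B\text{ is not absorbing})\le e^{-cm^2\Lambda R^2}.$$

Now fix the potential outside $B$, and put $\bar A=\sum A(z)A'(z')$. On $\{R(y)=2R\}$, the box $B$ is not absorbing, while Lemma 2.5 gives $Z_B\lesssim\bar A\log R$.

On the other hand, bound each $G(z,z')$ below by the weight of one shortest path in $B$. This gives $Z_B\ge\bar A\,Y$ in every configuration, where $0\le Y\le1$ has conditional mean at least $e^{-CR}$. By Jensen's inequality, the conditional mean of $\Phi(Z_B)$ is at least $e^{-C(\lambda+k)R}\Phi(\bar A)$. If $x\in B$, the same bounds hold with $\bar A=\sum A(z)$, because $u\le1$.

Since $\lambda+k\lesssim\Lambda$, we conclude for large $A_3$ that
$$\langle\pi_B^k;\,R(y)=2R\rangle\le e^{C\Lambda R-cm^2\Lambda R^2}\langle\pi_B^k\rangle\le e^{-R}\langle\pi_B^k\rangle .$$
Multiply by $2R$, and sum over $y$ and $R$ using (3.5). ∎

Set $\Gamma(y)=1+\log R(y)$ if $d=2$ and $R(y)>R_0$. Set $\Gamma(y)=1$ in all other cases.

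### 3.2. Changing one site

Fix $y\ne x$, and use a subscript $w$ for quantities computed with $W(y)=w$. Write $G_0=G_0(y,y)$, and omit the argument $y$ from $q$ and $\mu$. Under $Q_0$, the time spent at $y$, given a visit, is exponential with mean $G_0$. Therefore
$$e^{a_0-a_w}=1-q_0+\frac{q_0}{1+wG_0},\qquad q_w=\frac{q_0}{1+(1-q_0)wG_0},\qquad \partial_wa_w=\mu_w=\frac{q_wG_0}{1+wG_0}.\tag{3.7}$$
In particular,
$$(1+wG_0)^{-2}\mu_0\le\mu_w\le\mu_0,\qquad|\partial_w\mu_w|\le2G_0\mu_0.\tag{3.8}$$
We measure the influence of $y$ by
$$\nu(y)=\Gamma(y)\mu_0(y)+gD(y),\qquad D(y)=a_\infty-a_0=-\log(1-q_0).$$

Let $\rho=\lceil A_4p^{-1/100}\rceil$ for $d=2$, with $A_4\ge8$ large, and let $\rho=8$ for $d\ge3$. Put $B_y=B(y,\rho)$ and $B_y^+=B(y,\rho^2)$. For $d=2$ we may assume $R_0\ge\rho$, and we have $\log R_0\lesssim g$. Hence, in every dimension and whatever $W(y)$ is,
$$G(z,z')\lesssim g\Gamma(y),\qquad z,z'\in B_y.\tag{3.9}$$

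We call the site $y$

- *far* if $0,x\notin B_y^+$;
- *clear* if $\sum_{B_y^+\setminus\{y\}}W\le A_5/g$;
- *regular* if it is far and clear, and $\Gamma(y)=1$.

Neither $\nu(y)$ nor these properties depend on $W(y)$. Only $O(1)$ sites are not far, and they satisfy $\mu_0\le G_0=O(\log n)$.

We can choose $A_5\ge1$ so that
$$g^8|B_y^+|^4\,\mathbb P(y\text{ is not clear})\le1/8.\tag{3.10}$$
Indeed, the probability is $\lesssim g|B_y^+|p$, which suffices for small $p$. For the remaining $p$, both $g$ and $|B_y^+|$ are bounded, and Markov's inequality for $\omega$ applies with $A_5$ large.

For far and clear $y$ we also have
$$G_0(y,y)\gtrsim g,\qquad G_\infty(z,z')\gtrsim g\quad(z,z'\in\partial B_y).\tag{3.11}$$
For $d\ge3$ this follows by retaining one short path. For $d=2$, the Green function without potential in $B_y^+$ equals $\frac2\pi\log\frac{\rho^2}{1+|z-z'|}$ on $B_y\times B_y$, up to a bounded error (see [10, Chapter 4]). Removing $y$ leaves at least $\frac1\pi\log\rho-C\gtrsim g$ for $z,z'\in\partial B_y$. All values of these Green functions are $\lesssim g$. By Jensen's inequality, inserting the potential therefore multiplies the entries in question by at least $\exp\{-Cg\sum_{B_y^+\setminus\{y\}}W\}\gtrsim1$.

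**Proposition 3.2.** *Put $V_k=\sum_{y\text{ far}}\langle\nu(y)^k\rangle$. For $k=1,2$, this sum is finite, and*
$$V_k\lesssim\sum_y\langle\mu_0(y)^k;\,y\text{ regular}\rangle+O(1).$$

*Proof.* Let $y$ be far. By (3.4), for $1\le j\le\rho$,
$$e^{D(y)}\le\max_{z,z'\in\partial B(y,j)}G_0(z,z')/G_\infty(z,z').$$
If $y$ is clear, take $j=\rho$ and use (3.9) and (3.11) to get $D\le\log(C\Gamma)$. In general, join $z$ to $z'$ inside $\partial B(y,j)$. This gives
$$D\le\log(Cg\Gamma)+Y_y,\qquad Y_y=\min_{1\le j\le8}\sum_{\partial B(y,j)}\omega .$$
The eight sums are independent, so $\mathbb EY_y^8\lesssim1$. Also, $D\le2q_0$ when $q_0\le1/2$. With $F_y=(g+Y_y)\mathbf 1\{y\text{ is not clear}\}$, we obtain
$$\nu\lesssim g\,\Gamma^2(1+F_y)\,q_0.$$

Given the other coordinates, the event $\{W(y)\le w_*\}$ has tilted probability at least $1/2$, because $a$ is nondecreasing. On this event $q_0\lesssim\Gamma q$, by (3.7). Hence
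$$\langle\nu^k\rangle\lesssim g^k\langle q^k(\Gamma^{12}+F_y^4)\rangle.$$
By (3.10) and the Cauchy–Schwarz inequality, $\mathbb EF_y^4\lesssim|B_y^+|^{-2}$. Lemma 3.1 and (3.6) thus give $V_k\lesssim g^kU_k<\infty$.

The same estimates show that far irregular sites contribute at most $U_k/4$ to $U_k$. At regular sites, $gq\le gq_0\lesssim\mu_0$ by (3.11). This proves the proposition. ∎

## 4. The lower bound for the lower tail

### 4.1. The mean cost and the effect of a tube

**Lemma 4.1.** *There is $C_*=C_*(d,K)$ with the following property. If the law satisfies $W\le b$ almost surely, and $\theta\ge0$ satisfies*
$$\mathbb E[W-\theta]\ge C_*g\,\mathbb E[(W-\theta)^2],$$
*then $\mathbb Ea\ge\alpha_\theta-o(n)$.*

*Proof.* Since $\Xi_\theta\ge0$, it suffices to show that $\sum\mathbb E[(W-\theta)\mu]\ge-o(n)$. By (3.8) and independence, this sum is at least
$$\mathbb E[W-\theta]\sum_y\mathbb E\mu_\theta-2\,\mathbb E[(W-\theta)^2]\sum_y\mathbb E[G_0\mu_0].$$
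At far sites, $G_0\mu_0\lesssim g\nu$. At regular sites, $\mu_0\lesssim\mu_\theta$, since $\theta\le b$. Proposition 3.2 with $\lambda=0$ gives $\sum\mathbb E[G_0\mu_0]\lesssim g\sum\mathbb E\mu_\theta+o(n)$. Take $C_*$ large. ∎

**Lemma 4.2.** *Suppose that $\mathbb Ea\ge\alpha_\theta-o(n)$ for some $\theta\lesssim m^2$. Let $I$ be an interval such that $\pi=\mathbb P(W\in I)\in(0,1)$ and $\delta=\theta-\mathbb E[W\mid W\in I]>0$. If*
$$\delta^{r'}/\log(1/\pi)\gtrsim N^{r'},\tag{4.1}$$
*then the conclusion of Theorem 1.1 holds.*

*Proof.* Take $\mathcal T$ from Lemma 2.1 with parameters $\theta-\delta$ and $\delta/2$. Condition on $W\in I$ throughout $\mathcal T$. By monotonicity, concavity and (2.1), the conditional mean of $a$ is at most
$$\alpha_{\theta-\delta/2}+O(1)\le\mathbb Ea-2\varepsilon n,\qquad \varepsilon=c\delta/m.$$
Since $a\ge0$ and $\mathbb Ea\lesssim n$, Markov's inequality shows that $a\le\mathbb Ea-\varepsilon n$ has conditional probability at least $c\varepsilon$. For large $x$, it follows that
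$$-\log\mathbb P(a\le\mathbb Ea-\varepsilon n)\lesssim n\delta^{-(d-1)/2}\log\frac1\pi\asymp\varepsilon^2n\,m^2\,\frac{\log(1/\pi)}{\delta^{r'}}\lesssim\frac{\varepsilon^2n}{\sigma^2}.\qquad∎$$

### 4.2. Proof of Theorem 1.1

We apply Lemma 4.1 to truncations $W'\le W$, whose mean cost is at most $\mathbb Ea$. Write $g'$ for the parameter $g$ of $W'$. Let $\eta=\eta(d,K)>0$ be small, and set
$$N'=\sup_{0<s\le\eta/g}s\,\mathbb P(\omega(0)\ge M+s)^{1/r}\ge\eta N_+.$$

*Case 1: $N'>N_-$.* We remove the high values from a tube. Let $W'$ correspond to $\omega\wedge(M+\eta/g)$. With constants independent of $\eta$,
$$g'\lesssim g\log(1/\eta),\qquad \operatorname{Var}W'\lesssim N'^{\,r}(\eta/g)^{2-r}\le(\eta/g)^2.$$
For small $\eta$ we have $\eta/g\le1/g'$, so $W'$ satisfies the boundedness hypothesis of Lemma 4.1. Moreover,
$$\theta=\mathbb EW'-2C_*g'\operatorname{Var}W'$$
satisfies $\mathbb E(W'-\theta)^2\le2\operatorname{Var}W'$, and hence the moment hypothesis.

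Choose $s\le\eta/g$ such that $\pi_0=\mathbb P(\omega(0)\ge M+s)\le1/2$ satisfies $s^r\pi_0\ge N'^{\,r}/2$. Let $I$ correspond to $\{\omega(0)<M+s\}$. Since $M$ is a median,
$$\mathbb EW'-\mathbb E[W\mid W\in I]\ge s\pi_0/2.$$
Also,
$$s\pi_0\ge\tfrac12N'^{\,r}(\eta/g)^{1-r}\gtrsim(g/\eta)\operatorname{Var}W'.$$
For small $\eta$, these give $\delta\ge s\pi_0/4$. In particular, $0<\theta\lesssim m^2$. Since $\log(1/\pi)\le2\pi_0$, the left side of (4.1) is $\gtrsim(s\pi_0^{1/r})^{r'}\gtrsim N^{r'}$.

*Case 2: $N'\le N_-$.* Now $N\lesssim N_-$, and we fill a tube with low values. Since $\mathbb P(W<w_*)>0$, continuity provides $\theta\in(0,w_*)$ with
$$\mathbb E(\theta-W)_+=\eta s_1,\qquad s_1=(w_*-\theta)\wedge\eta .$$
Let $W'=W\wedge(\theta+s_1)$, whose largest value is a median. Then
$$\mathbb E[W'-\theta]\ge s_1/4,\qquad\mathbb E(W'-\theta)^2\le s_1(s_1+\eta\theta),\qquad g'\lesssim1+|\log(\theta+s_1)|.$$
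As $g'(s_1+\eta\theta)\lesssim\eta\log(1/\eta)$, Lemma 4.1 applies for small $\eta$. Note that $\theta\le w_*\lesssim m^2$.

Choose $s$ such that $\pi_0=\mathbb P(\omega(0)\le M-s)\le1/2$ satisfies $s^{r'}/\log(1/\pi_0)\ge N_-^{r'}/2$.

- If $s\ge2(w_*-\theta)$, let $I$ correspond to $\{\omega(0)\le M-s\}$. Then $\delta\ge s/2$, and (4.1) holds.
- Otherwise, take $I=[0,\theta)$. Then $\delta=\eta s_1/\pi\gtrsim s/\pi$. Since $\pi^{r'}\log(1/\pi)\le1$, the left side of (4.1) is $\gtrsim s^{r'}\gtrsim N^{r'}$.

In both cases Lemma 4.2 completes the proof. ∎

## 5. The matching Gaussian concentration

### 5.1. The entropy and the total time

Let $\langle\cdot\rangle_y$ be the tilted expectation given all coordinates except $W(y)$. Let $\mathcal H_y$ be the relative entropy of this conditional law with respect to the untilted law of $W(y)$.

**Lemma 5.1.** *For far $y$, put $\beta_y=N^r(\lambda\nu(y))^{r-1}$. Then*
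$$\mathcal H_y\lesssim\min\{(\lambda\nu N)^r,\ \lambda^2\nu^2\delta_0/g\},\tag{5.1}$$
$$\langle\bar\theta-\hat W\rangle_y\lesssim\beta_y,\qquad\langle(\bar\theta-W)\mu\rangle_y\lesssim\nu(\delta_0+\beta_y).\tag{5.2}$$

*Proof.* Put $Z=\lambda(a_W-a_{w_*})$ and $\tau=\lambda\nu$. Then $Z$ has the sign of $X$, and $|Z|\lesssim\tau|X|$. For $W\le b$ this follows from $\partial_wa_w\le\mu_0$. For $W>b$, use $Z\le\lambda D$ and $gX\ge1$. In this proof, $\mathbb E$ averages over $W(y)$ only. Note that $\mathbb Ee^{-Z}\ge1/2$.

If $\tau N\le1$, use
$$\mathcal H_y\le2\,\mathbb E[1-e^{-Z}-Ze^{-Z}]\le2\,\mathbb E[1\wedge Z_+^2]+2\,\mathbb E[Z_-^2e^{Z_-}].$$
By (3.2), the first term obeys (5.1). The second is $\lesssim\tau^2N^2$, which also suffices.

The entropy inequality and (3.2) give, for every $\tau$,
$$\langle(X_-/N)^{r'}\rangle_y\lesssim1+\mathcal H_y.\tag{5.3}$$
If $\tau N>1$, then
$$\mathcal H_y\le\langle Z_-\rangle_y+\log2\lesssim\tau N(1+\mathcal H_y)^{1/r'}.$$
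Hence $\mathcal H_y\lesssim(\tau N)^r\le\tau^2N^2$, which proves (5.1).

By the entropy inequality and (3.3), $t\langle\bar\theta-\hat W\rangle_y\le\mathcal H_y+C(Nt)^r$ for all $t>0$. Optimizing in $t$ gives the first part of (5.2).

Next, $g\langle X^2\rangle_y\lesssim\delta_0+\beta_y$. For $X_+$, this follows from $\langle X_+^2\rangle_y\le\mathbb EX_+^2$. For $X_-$, it follows from (5.3), directly if $\tau N\le1$, and through $gX_-^2\lesssim X_-$ otherwise.

Finally, (3.8) and (3.9) give $|\mu_W-\mu_{w_*}|\lesssim g\nu|X|$. Since $|\bar\theta-w_*|\lesssim N$,
$$(\bar\theta-W)\mu_W\le(\bar\theta-\hat W)\mu_{w_*}+Cg\nu(X^2+N^2).$$
Averaging proves the second part of (5.2). ∎

Put $J=\sum_{y\text{ far}}\langle\nu(y)\beta_y\rangle$. By Hölder's inequality,
$$J\le N^r\lambda^{r-1}V_1^{2-r}V_2^{r-1}.\tag{5.4}$$

**Lemma 5.2.** *We have $m^2V_1\lesssim\langle a\rangle+J+o(n)$.*

*Proof.* Let $y$ be regular, and fix $z\in\partial B_y$. The formulas following (3.4), together with (3.9) and (3.11), give $v(z)\gtrsim v_0(y)$ and $u(z)\gtrsim u_0(y)$, whatever $W(y)$ is. Since $u(0)\le u_0(0)$, we get $\mu(z)\gtrsim\mu_0(y)$. By (1.2), or by the boundedness of $\rho$ if $d\ge3$,
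$$\hat W(y)\mu_0(y)\lesssim W(y)\mu(y)+g\hat W(y)\,\mathcal E_{B_y}(\sqrt\mu).$$

The regular sites whose boxes $B_y$ contain a given edge lie within distance $2\rho\le\rho^2$ of each other. As they are clear, their values of $g\hat W$ sum to at most $A_5+gb\lesssim1$. Lemma 2.2 with $\theta=0$ therefore yields
$$\sum_{y\text{ regular}}\hat W(y)\mu_0(y)\lesssim\sum W\mu+\mathcal E(\sqrt\mu)\le a+C\log(2+n).$$
Take tilted expectations, and use $\langle\hat W\rangle_y\ge\bar\theta-C\beta_y$ and Proposition 3.2. ∎

### 5.2. Proof of Theorem 1.2

We return to the original i.i.d. potential. We first locate the mean cost.

**Lemma 5.3.** *For large $x$, we have $\mathbb Ea\le\alpha_{\bar\theta}+C\delta_0n/m\lesssim mn$.*

*Proof.* Fix a finite set of sites. Give each of them the potential $W$ with probability $s$, and $\hat W$ otherwise. Use $\hat W$ everywhere else. Let $F(s)$ be the resulting mean cost. By concavity and Lemma 2.1, $F(0)\le\alpha_{\bar\theta+\delta_0}+O(1)$.

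A far site contributes at most $\mathbb P(W>b)\,\mathbb ED(y)$ to $F'(s)$, and $\mathbb P(W>b)\le(gN)^r=g\delta_0$. For the other sites, (3.7) gives
$$0\le a_W-a_0\le\omega(y)+\log(1+G_0).\tag{5.5}$$
Lemma 5.2 with $\lambda=0$, applied to the interpolated potential, now shows that
$$F'(s)\le\delta_0V_1+o(n)\le C(\delta_0/m^2)F(s)+o(n).$$
Since $\delta_0\lesssim m^2$, Gronwall's inequality and (2.1) give the asserted bound for $F(1)$, uniformly in the finite set. Let this set increase to $\mathbb Z^d$. ∎

The key estimate is the following.

**Proposition 5.4.** *Let $d\in\{2,3\}$. There is $c_1>0$ such that for large $x$ and $0\le\lambda\le c_1\Lambda$,*
$$\sum_{y\text{ far}}\langle\mathcal H_y\rangle\lesssim\lambda^2\sigma^2n.$$

*Proof.* Introduce the finite quantities
$$T=V_1+n/m,\qquad\delta=\delta_0+\langle\Xi_{\bar\theta}\rangle/T,\qquad\delta_1=m\sigma^2\lambda\le c_1m^2.$$
Note that $\sum\langle\mu\rangle\lesssim T$.

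Apart from $O(1)$ deterministic sites, every regular site has $\mu_0\lesssim1$. For $d=2$ this is Lemma 2.5, and for $d=3$ it follows from transience. Regular sites also satisfy $\mu_0\lesssim\mu$ on $\{W(y)\le w_*\}$, an event of conditional tilted probability at least $1/2$. Propositions 3.2 and 2.3 thus give
$$V_2\lesssim\sum\langle\mu(\mu\wedge1)\rangle+O(1)\lesssim T\delta^{(d-1)/2}/m.\tag{5.6}$$
Insert this into (5.4). With $\vartheta=\frac{d-1}{d+1}=2-r$, we find
$$J\lesssim T\delta^\vartheta\delta_1^{1-\vartheta}.\tag{5.7}$$

Since $\langle a\rangle\le\mathbb Ea$, Lemma 5.3 and (5.2) give $\langle\Xi_{\bar\theta}\rangle\lesssim\delta_0T+J$. Hence $\delta\lesssim\delta_0+\delta^\vartheta\delta_1^{1-\vartheta}$, and Young's inequality yields
$$\delta\lesssim\delta_0+\delta_1\lesssim m^2.$$
Lemma 5.2 and (5.7) then give $m^2T\lesssim mn+c_1^{1-\vartheta}m^2T$. For small $c_1$, we conclude that $T\lesssim n/m$.

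If $\delta_1\ge\delta_0$, the first bound in (5.1) gives
$$\sum_{y\text{ far}}\langle\mathcal H_y\rangle\lesssim\lambda J\lesssim\lambda\delta_1n/m=\lambda^2\sigma^2n.$$
If $\delta_1<\delta_0$, the second bound, together with (5.6) and (3.1), gives
$$\sum_{y\text{ far}}\langle\mathcal H_y\rangle\lesssim\lambda^2\frac{\delta_0}gV_2\lesssim\lambda^2\frac{\delta_0^{(d+1)/2}}{gm^2}\,n=\lambda^2\sigma^2n.\qquad∎$$

*Proof of Theorem 1.2.* Consider one of the $O(1)$ sites that are not far. Put $Z=\lambda(a_W-a_0)\ge0$ and $L=K+\log(1+G_0)=O(\log n)$. By (5.5) and Jensen's inequality, the mean of $e^{-Z}$ over $W(y)$ is at least $e^{-\lambda L}$.

If $\lambda L\le1$, then $\mathcal H_y$ is at most a constant times the mean of $1\wedge Z^2$, as in Lemma 5.1. Otherwise, $\mathcal H_y\le\lambda L\le\lambda^2L^2$. In both cases,
$$\mathcal H_y\lesssim\mathbb E[1\wedge\lambda^2\omega(0)^2]+\lambda^2L^2 .\tag{5.8}$$

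Let $\psi(\lambda)=\log\mathbb Ee^{-\lambda(a-\mathbb Ea)}$. Tensorization of entropy [3, Chapter 4] gives
$$\lambda\psi'(\lambda)-\psi(\lambda)\le\sum_y\langle\mathcal H_y\rangle.$$
Divide by $\lambda^2$ and integrate, using Proposition 5.4 and (5.8). We have $\psi(\lambda)/\lambda\to0$ as $\lambda\downarrow0$, and
$$\int_0^\infty\mathbb E[1\wedge\lambda^2\omega(0)^2]\,\lambda^{-2}\,d\lambda=2\,\mathbb E\omega(0).$$
Therefore
$$\psi(\lambda)\le C\lambda^2\sigma^2n+K_1\lambda,\qquad0\le\lambda\le c_1\Lambda,$$
with $K_1=O(1)$. If $\mathbb E[\omega(0)^2]<\infty$, the right side of (5.8) is $\lambda^2o(n)$, so we may take $K_1=0$.

Let $0\le s\le\mathbb Ea\lesssim mn$. For small $c$, the value $\lambda=cs/(\sigma^2n)$ is at most $c_1\Lambda$. Chernoff's bound gives, after decreasing $c$,
$$\mathbb P(a-\mathbb Ea\le-K_1-s)\le\exp\{-cs^2/(\sigma^2n)\}.$$
For $s>\mathbb Ea$ the left side vanishes. This proves the theorem without a prefactor when $K_1=0$.

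In general, use $s=t\sqrt n/2$ if $t\sqrt n\ge2K_1$. For smaller $t$, the bound $2e^{-ct^2/\sigma^2}$ exceeds $1$ once $x$ is large. ∎
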